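# Multi-Step Inertia Alone Accelerates the Self-Adaptive CQ Method with an Affine Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the CQ method with the self-adaptive step size $\sigma F/\|\nabla F\|^2$, with $\sigma$ fixed, for consistent split feasibility problems whose first set is an affine subspace. Every split feasibility problem can be rewritten in this form. We leave the step unchanged and choose only the coefficients of an $r$-step inertial term, adaptively and without the operator norm. For $0<\sigma<2$ and $r\ge r_0(\sigma)$, the best residual after $t$ iterations is
$$O\big(\max\{t^{-1},\ (4/\sigma-1)^{-r/12}\,t^{-1/2}\}\big).$$
For $0<\sigma<4$ and $r\ge r_0(\sigma)$, a second rule gives $O(\max\{t^{-1},r^{-1}t^{-1/2}\})$. Without inertia the worst-case order is $t^{-1/2}$, and no inertia can improve on $t^{-1}$ uniformly in the dimension. Thus, for $\sigma<2$, the gain is exponential in $r$ until the optimal rate is reached, and $O(\log t)$ inertial steps suffice to reach it. We give applications to multiple-set problems, the LASSO problem with exact data and Polyak's gradient method. We do not prove that $r$ must grow.

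**MSC:** 47J25, 65K05, 90C25, 90C60

**Keywords:** Split feasibility problems; multi-step inertia; CQ methods; self-adaptive step size; optimal rate

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^k$ and $\mathcal Q\subseteq\mathbb R^{k'}$ be nonempty closed convex sets, and let $A:\mathbb R^k\to\mathbb R^{k'}$ be linear. The split feasibility problem (SFP) of Censor and Elfving [6] is to
$$\text{find } x\in\mathcal C \text{ with } Ax\in\mathcal Q. \tag{1.1}$$
We write $\Omega$ for its solution set, $\rho(x)=\operatorname{dist}(Ax,\mathcal Q)$ for the residual, and $F=\rho^2/2$.

Byrne's CQ algorithm [4] is the projected gradient method for $F$, and its step size depends on $\|A\|$. López et al. [13] removed this dependence by iterating the map
$$G(w)=P_{\mathcal C}\big(w-\eta(w)\nabla F(w)\big),\qquad \eta(w)=\frac{\sigma F(w)}{\|\nabla F(w)\|^2}, \tag{1.2}$$
where $0<\sigma<4$, and $\eta(w)=0$ if $\nabla F(w)=0$. Their basic estimate gives a best residual of order $t^{-1/2}$ after $t$ iterations.

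Inertial extrapolation, which goes back to Polyak [16], is a common way to speed up CQ methods (see [9, 18]). Polyak [17] also suggested that using more past iterates could help. Following this suggestion, Adamu et al. [1] proposed the next method.

**Algorithm 1.** Two-step inertial CQ method [1]

**Step 1:** Compute $w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2})$.

**Step 2:** Compute $x_{t+1}=G(w_t)$, increase $t$ and return to Step 1.

For $0<\sigma<2$ and suitable $\theta\ge0\ge\delta$, they established convergence and the bound $\min_{s<t}\|x_{s+1}-w_s\|^2=O(1/t)$.

**Remark 1.1.** This bound has the same order as the bound without inertia, so the evidence for acceleration in [1] is numerical. Convergence of other multi-step schemes is studied in [8, 15].

Faster rates are known if the step is changed. The closest result is due to Deng, Lan and Lin [10], who build on Lan [12]. Applied to $F$, the core of their method is as follows.

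**Algorithm 2.** Accelerated Polyak minorant step [10]

**Step 1:** Given $u,z\in\mathcal C$ and $\tau\in(0,1]$, compute $w=(1-\tau)u+\tau z$.

**Step 2:** Let $z^+$ be the projection of $z$ onto $\{y\in\mathcal C: F(w)+\langle\nabla F(w),y-w\rangle\le0\}$.

**Step 3:** Compute $u^+=(1-\tau)u+\tau z^+$.

Their method reaches residual $O(1/t)$ without using $\|A\|$. Barré, Taylor and d'Aspremont [3] use Polyak's quotient to tune the momentum, but their accelerated method needs the Lipschitz constant.

**Remark 1.2.** These results do not say what inertia can do for the map (1.2). The move from $w$ to $u^+$ can be far shorter than the move from $w$ to $G(w)$, and the latter can increase the residual. An $r$-step inertial method must take the full step, and it can combine only the last $r+1$ values of $G$. It therefore cannot simply keep the point $u$.

We ask whether multi-step inertia alone accelerates (1.2), and how the gain depends on $r$. Assume that $\Omega\ne\emptyset$ and that $\mathcal C$ is affine. Put $R=\operatorname{dist}(x_0,\Omega)$, $\beta=4/\sigma-1$ and $\chi=\|A\|R/\varepsilon\ge1$. Our contributions are listed below. The constants and the threshold $r_0$ depend only on $\sigma$.

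- For $0<\sigma<2$ and $r\ge r_0$, an explicit $r$-step rule finds an inertial point with residual at most $\varepsilon$ in $O(\chi+\beta^{-r/6}\chi^2)$ iterations. Hence an order $r=O(1+\log\chi)$ gives the optimal count $O(\chi)$.
- For $0<\sigma<4$ and $r\ge r_0$, a second rule needs $O(\chi+\chi^2/r^2)$ iterations. Under both rules the iterates converge to a solution.
- Two inertial steps already give the optimal count if $\sigma$ may be taken of order $\chi^{-2}$.
- For $0<\sigma<2$ and under a global error bound, an order independent of $\varepsilon$ gives an accelerated linear rate.

Our coefficients are adaptive, may have either sign, and are not confined to the parameter region of [1]. A nonaffine $\mathcal C$ is covered only after the reformulation in Section 5.1. The rate $1/t$ is already attained by other methods, such as [10]. The new point is that inertia attains it with the step (1.2) unchanged.

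Section 2 collects the basic estimates. Section 3 describes the rules, and Section 4 proves convergence and the rates. Section 5 contains applications, and Section 6 concludes.

## 2. Preliminaries

**Lemma 2.1** (see [5, 13])**.** *The following hold.*

(i) *$F$ is convex, and $\nabla F=A^T(I-P_{\mathcal Q})A$ is $\|A\|^2$-Lipschitz.*

(ii) *$\rho$ is $\|A\|$-Lipschitz, and $\|\nabla F(w)\|\le\|A\|\rho(w)$.*

(iii) *$\langle\nabla F(w),w-p\rangle\ge2F(w)$ whenever $Ap\in\mathcal Q$.*

In the rest of this section, $\mathcal C$ is affine, $\Omega\neq\emptyset$ and $0<\sigma<4$. Define
$$D(w)=G(w)-w,\qquad S(w)=(1+\beta)G(w)-\beta w .$$
Let $P$ be the orthogonal projector onto the subspace parallel to $\mathcal C$. For $w\in\mathcal C$ we have $D(w)=-\eta(w)P\nabla F(w)$. By Lemma 2.1(iii), this vector vanishes exactly when $w\in\Omega$.

**Lemma 2.2.** *Let $w\in\mathcal C$ and $p\in\Omega$. Then*

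(i) *$\|D(w)\|^2\le\sigma\eta(w)F(w)$ and $\|D(w)\|^2\le\frac\sigma2\langle D(w),p-w\rangle$, so that $\|D(w)\|\le\frac\sigma2\|w-p\|$;*

(ii) *$\|G(w)-p\|^2\le\|w-p\|^2-\beta\|D(w)\|^2$;*

(iii) *$\|S(w)-p\|\le\|w-p\|$.*

*Proof.* We have $\|D\|^2\le\eta^2\|\nabla F\|^2=\sigma\eta F$ and $\langle D,p-w\rangle=\eta\langle\nabla F,w-p\rangle\ge2\eta F$. This proves (i). Hence, for $s\ge0$,
$$\|w+sD-p\|^2\le\|w-p\|^2-s(1+\beta-s)\|D\|^2 .$$
Take $s=1$ and $s=1+\beta$. ∎

For $z,w\in\mathcal C$ put
$$\lambda(z,w)=\frac{\max\{0,\ \eta(w)F(w)-\langle D(w),z-w\rangle\}}{\|D(w)\|^2},\qquad H(z,w)=z+\lambda(z,w)D(w),$$
with $\lambda(z,w)=0$ if $w\in\Omega$. Note that $H(z,w)$ is an affine combination of $z$, $w$ and $G(w)$. The next lemma is the one-step estimate of [10] in our setting.

**Lemma 2.3.** *Let $u,z,w\in\mathcal C$, $p\in\Omega$ and $z^+=H(z,w)$.*

(i) *$\|z^+-p\|^2\le\|z-p\|^2-\|z^+-z\|^2$.*

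(ii) *If $w=(1-\tau)u+\tau z$ and $u^+=(1-\tau)u+\tau z^+$ with $\tau\in[0,1]$, then*
$$\rho(u^+)^2\le(1-\tau)\rho(u)^2+\tau^2\|A\|^2\|z^+-z\|^2 .$$

(iii) *If $w=z$, then $\rho(z)\le2\|A\|\,\|z^+-z\|$.*

*Proof.* Let $\ell(y)=F(w)+\langle\nabla F(w),y-w\rangle$. For $y\in\mathcal C$ we have $\eta(w)\ell(y)=\eta(w)F(w)-\langle D(w),y-w\rangle$. So $z^+$ is the projection of $z$ onto $\{y\in\mathcal C:\ell(y)\le0\}$. This also holds if $w\in\Omega$, since then $\ell=0$. The set contains $\Omega$, which gives (i).

Since $\ell\le F$ and $\ell(z^+)\le0$,
$$F(u^+)\le\ell(u^+)+\tfrac12\|A\|^2\|u^+-w\|^2\le(1-\tau)F(u)+\tfrac12\tau^2\|A\|^2\|z^+-z\|^2 .$$
This is (ii). If $w=z$, then $\ell(z^+)\le0$ gives $F(z)\le\|A\|\rho(z)\|z^+-z\|$, and (iii) follows. ∎

## 3. Proposed method

**Assumption 3.1.**

(a) *$\mathcal C$ is an affine subspace, possibly $\mathbb R^k$, and $\mathcal Q$ is closed and convex.*

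(b) *$\Omega\ne\emptyset$ and $x_0\in\mathcal C$.*

(c) *$\sigma\in(0,4)$ is fixed, and $\beta=4/\sigma-1$.*

**Algorithm 3.** Inertial CQ method of order $r$

**Initialization:** Set $x_{-r}=\dots=x_{-1}=x_0$ and $t=0$.

**Step 1:** Choose real numbers $\theta_{t,1},\dots,\theta_{t,r}$ and compute
$$w_t=x_t+\sum_{i=1}^r\theta_{t,i}(x_{t-i+1}-x_{t-i}).$$

**Step 2:** Compute $x_{t+1}=G(w_t)$, increase $t$ and return to Step 1.

Step 1 says exactly that $w_t$ lies in the affine hull of $x_{t-r},\dots,x_t$. Anderson acceleration [2] of depth $r$ also has this form.

We specify the coefficients by specifying $w_t$. To *call $G$ at $w$* means to perform one iteration with $w_t=w$. The rules use auxiliary points $u,z,v$, each kept as a list of affine coefficients on recent iterates, and a scalar $\Pi$.

A *$\tau$-step* calls $G$ at $w=(1-\tau)u+\tau z$, replaces $(u,z)$ by the pair $(u^+,z^+)$ of Lemma 2.3, and adds $\|z^+-z\|^2$ to $\Pi$. We put $\tau_i=2/(i+2)$ for $i\ge0$.

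The iterations are grouped into *phases*. A phase has an integer parameter $n\ge1$ and starts from the current iterate, denoted by $a$.

**Algorithm 4.** Reflection phase, for $0<\sigma<2$

**Initialization:** Let $m$ be the least positive even integer with $\beta^m\ge8n^2$. Set $u=z=v=a$ and $\Pi=d=0$. Split $0,\dots,n-1$ into consecutive groups of size $m$, the last possibly smaller. For each group, run one cycle of Steps 1–3.

**Step 1:** Make a $\tau_i$-step for each $i$ in the group, in order.

**Step 2:** Set $y_0=u$. For $l=0,\dots,m$, call $G$ at $y_l$ and set $y_{l+1}=S(y_l)$. Whenever $\|D(y_l)\|>d$, set $d=\|D(y_l)\|$ and $v=G(y_l)$. Then replace $u$ by
$$\hat u=\Big(1+\frac1\beta\Big)\sum_{l=0}^{m-1}(-\beta)^{-l}G(y_l)+\beta^{-m}G(y_m). \tag{3.1}$$

**Step 3:** Call $G$ at $z$ and at $v$, and replace these points by $G(z)$ and $G(v)$.

**End:** After the last cycle, call $G$ at $z$ if $\Pi\ge d^2/2$, and at $v$ otherwise.

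**Algorithm 5.** Cancellation phase, for $0<\sigma<4$ and $n=m^2$ with $m$ a positive integer

**Initialization:** Set $u=z=a$, $\Pi=0$ and $\gamma=1/(2m)$. Run $m$ cycles of Steps 1–5.

**Step 1:** Make a $\tau_i$-step for each of the next $m$ indices among $0,\dots,n-1$.

**Step 2:** Call $G$ at $z$ and at $u$. Replace $z$ by $(1-\gamma)G(z)+\gamma S(u)$. Set $X=1$ and $Y=\gamma\beta$.

**Step 3:** While $Y<mX$, call $G$ at $w=u+\frac{X}{2(X+Y)}(z-u)$ and update as follows.

- If $\langle D(w),z-w\rangle\ge0$, replace $(u,X)$ by $(w,X/2)$.
- Otherwise, replace $(z,Y)$ by $\big(H(z,w),\,Y+\lambda(z,w)X/2\big)$.

**Step 4:** While $X>0$, put $\tau=\min\{1/n,\ X/(X+Y)\}$ and $\xi=(1-\tau)X-\tau Y$. Make a $\tau$-step, and let $\lambda$ be its multiplier and $u^-$ the previous value of $u$. Put $X^+=(1-\tau\lambda)\xi$, add $\lambda\xi$ to $Y$, and update as follows.

- If $X^+\ge0$, set $X=X^+$.
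- Otherwise, replace $u$ by $(Xu-X^+u^-)/(X-X^+)$ and set $X=0$.

**Step 5:** Call $G$ at $z$, and replace $z$ by $G(z)$.

**Remark 3.2.** Both phases must move $u$ into the affine hull of new iterates before the old ones expire. Replacing $u$ by $G(u)$ could ruin its residual. Formula (3.1) is a truncated Neumann series that recovers $u$ up to an exponentially small error, which requires $\beta>1$. Algorithm 5 instead gives the old value of $u$ a large negative weight $-Y$ in $z$. Ordinary $\tau$-steps then cancel its weight $X$ in $u$ exactly.

**Definition 3.3.** Let $N\in\{1,4,4^2,\dots\}\cup\{\infty\}$. The *reflection rule with cap $N$* runs Algorithm 4 repeatedly, with parameters $n_j=\min\{4^j,N\}$ for $j=0,1,\dots$. The *cancellation rule with cap $N$* does the same with Algorithm 5.

Neither rule uses $\|A\|$ or $R$. Neither evaluates $F$ or $\nabla F$ outside the calls to $G$.

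## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section. We first allow some perturbations between the $\tau_i$-steps.

**Lemma 4.1.** *Start with $u,z\in\mathcal C$ and $\Pi=0$, and make the $\tau_i$-steps for $i=0,\dots,n-1$ in order. Between or after them, allow the following operations within $\mathcal C$:*

(a) *any change of $z$;*

(b) *any change of $u$ and $\Pi$ in which $\Pi$ increases by some $h\ge0$ and $\rho(u)^2$ increases by at most $\|A\|^2h/n^2$;*

(c) *at most $n$ displacements of $u$, each of length at most $e$.*

*Then, at any time after the last $\tau_i$-step,*
$$n\rho(u)\le\|A\|\big(2\sqrt\Pi+n(n+1)e\big).$$

*Proof.* Let $E=\sqrt{i(i+1)}\,\rho(u)$, where $i$ is the number of $\tau_i$-steps made so far. Initially $E=0$. We have
$$(i+1)(i+2)(1-\tau_i)=i(i+1),\qquad (i+1)(i+2)\tau_i^2\le4 .$$
By Lemma 2.3(ii), a $\tau_i$-step that increases $\Pi$ by $h$ increases $E^2$ by at most $4\|A\|^2h$. The same holds for (b), since $i(i+1)\le2n^2$.

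By the triangle inequality in $\mathbb R^2$, these operations preserve any bound $E\le2\|A\|\sqrt\Pi+c$ with $c\ge0$. Each operation (c) increases $E$ by at most $(n+1)\|A\|e$. At the end, $E\ge n\rho(u)$. ∎

Let $a^+$ be the last iterate of a phase. We shall show that each phase has a number $\Delta\ge0$ such that, for all $p\in\Omega$:

(P1) $\|a^+-p\|^2\le\|a-p\|^2-\Delta$;

(P2) some inertial point $w$ of the phase satisfies $\rho(w)\le3\|A\|\sqrt\Delta/n$;

(P3) $\rho(a)\le3\|A\|\sqrt\Delta$;

(P4) all iterates and inertial points of the phase lie within $2\|a-p\|$ of $p$.

**Lemma 4.2.** *Let $0<\sigma<2$ and $c_0=3\log_\beta8+10$. Algorithm 4 is a run of Algorithm 3 of order at most $6\log_\beta n+c_0$. It makes between $n$ and $Kn$ calls, where $K$ depends only on $\sigma$. It satisfies (P1)–(P4).*

*Proof.* Put $\kappa=\beta^{-m}\le1/(8n^2)$. Below, $\Pi$ and $d$ denote their final values, and $\Delta=\max\{\Pi,d^2/2\}$.

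*Order and length.* Since $m$ is even, the coefficients in (3.1) sum to one. So after each cycle, $u,z,v$ are affine combinations of the last $m+3$ iterates. A cycle makes at most $2m+3$ calls. Each of its inertial points is an affine combination of its initial $u,z,v$ and its earlier iterates. Hence the order is at most $3m+4$. The number of calls is
$$n+\lceil n/m\rceil(m+3)+1\le4n+m+4 .$$
Both claims now follow from $m\le\log_\beta(8n^2)+2$.

*The recovery error.* The definition of $S$ gives $y_l=(1+1/\beta)G(y_l)-y_{l+1}/\beta$. Substituting this identity $m$ times and comparing with (3.1), we obtain
$$\hat u=u+\kappa D(y_m). \tag{4.1}$$
Thus $\|\hat u-u\|\le\kappa d$. Lemma 4.1, applied to the inertial point $y_0$ of the last cycle, gives
$$n\rho(y_0)\le\|A\|\big(2\sqrt\Pi+d/4\big)\le3\|A\|\sqrt\Delta .$$
This is (P2). Since $\tau_0=1$, Lemma 2.3(iii) gives (P3).

*Distances.* By Lemmas 2.2 and 2.3, the distance $\|z-p\|$ never increases, and at the end
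$$\|z-p\|^2\le\|a-p\|^2-\Pi. \tag{4.2}$$
Also $\|y_l-p\|\le\|u-p\|$ in Step 2. Hence $\|D(y_m)\|\le\|u-p\|$, and (4.1) gives $\|\hat u-p\|\le(1+\kappa)\|u-p\|$. All other changes of $u$ are convex combinations with $z$. Since $(1+\kappa)^n\le2$, (P4) follows.

For (P1) we need a finer estimate. By (4.1),
$$\|\hat u-p\|^2=\|u-p\|^2+2\kappa\langle D(y_m),y_m-p\rangle+\kappa^2\|D(y_m)\|^2+2\kappa\langle D(y_m),u-y_m\rangle .$$
The two middle terms have a nonpositive sum, by Lemma 2.2(i). Moreover, $\|u-y_m\|\le m(1+\beta)d\le2m\beta d$. So each replacement increases $\|u-p\|^2$ by at most $4\kappa m\beta d^2$.

At most $n/m$ replacements precede the last cycle. Every $y_l$ in the phase therefore satisfies
$$\|y_l-p\|^2\le\|a-p\|^2+4\kappa n\beta d^2\le\|a-p\|^2+\beta d^2/2 .$$
If $d>0$, the final $v$ arises by repeated application of $G$ to a point $y_l$ with $\|D(y_l)\|=d$. Lemma 2.2(ii) and $\beta>1$ then give
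$$\|v-p\|^2\le\|a-p\|^2-d^2/2. \tag{4.3}$$
The last call chooses the better of (4.2) and (4.3), which proves (P1). ∎

**Lemma 4.3.** *Let $0<\sigma<4$ and $b=\max\{0,\lceil\log_2(1/\beta)\rceil\}$. Algorithm 5 is a run of Algorithm 3 of order at most $30\sqrt n+2b$. It makes between $n$ and $Kn$ calls, with $K=15+b$. It satisfies (P1)–(P4).*

*Proof. Weights.* Fix a cycle, and let $u^\circ$ be the value of $u$ on entering Step 2. Each point formed from then on in the cycle comes with an expression as an affine combination of $u^\circ$ and the iterates produced from Step 2 on. Call the coefficient of $u^\circ$ its *weight*. The new iterates have weight zero.

We claim that $u$ has weight $X$ and $z$ has weight $-Y$ throughout Steps 3 and 4. This holds after Step 2, because $S(u^\circ)$ has weight $-\beta$.

In Step 3, $w$ has weight $X/2$. So $H(z,w)=z+\lambda(G(w)-w)$ has weight $-Y-\lambda X/2$.

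In Step 4, $w$ has weight $\xi\ge0$. So $z^+$ has weight $-Y-\lambda\xi$, and $u^+=w+\tau\lambda(G(w)-w)$ has weight $X^+$. If $X^+<0$, the replacement point is a convex combination of $u^+$ and $u^-$ with weight zero. This proves the claim.

*Length of Step 3.* The ratio $Y/X$ starts at $\beta/(2m)$. A pass of the first kind doubles it. In a pass of the second kind, Lemma 2.2(i) gives
$$\lambda\ge\frac{\eta(w)F(w)}{\|D(w)\|^2}\ge\frac1\sigma>\frac14,$$
so the ratio increases by more than $1/8$. There are thus at most $8m$ passes of the second kind. The number of passes of the first kind is at most $\max\{0,\lceil\log_2(2m^2/\beta)\rceil\}\le2m+b$.

*Length of Step 4.* Let $X_0$ be the value of $X$ on entry. Since $Y$ does not decrease, $Y\ge mX_0$ throughout. A pass with $\tau=X/(X+Y)$ has $\xi=0$ and is the last. Every pass that is not the last has $\tau=1/m^2$ and
$$0<X^+\le\xi\le X-X_0/m .$$
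Hence there are at most $m$ passes.

*Order and length.* A cycle makes at most $m+2+(10m+b)+m+1\le15m+b$ calls. At its end $u$ has weight zero and $z$ is the newest iterate. So both are affine combinations of the iterates of that cycle. Every inertial point therefore involves only the current cycle and the preceding one, or $a$ in the first cycle. This gives the stated order and length.

*Distances.* After $j$ executions of Step 2 we have
$$\|u-p\|\le\|a-p\|,\qquad\|z-p\|^2\le\|a-p\|^2-(1-\gamma)^j\Pi .$$
Indeed, $u$ changes only through convex combinations of values of $u$ and $z$. The second bound is preserved in Step 2 by convexity and Lemma 2.2(ii)–(iii). Elsewhere it is preserved by Lemmas 2.2(ii) and 2.3(i).

Since $(1-\gamma)^m\ge1/2$, properties (P1) and (P4) hold with $\Delta$ equal to half the final value of $\Pi$.

*Residuals.* Consider a pass of the first kind in Step 3. Either $w\in\Omega$ or $\langle\nabla F(w),z-w\rangle\le0$. In the latter case $\langle\nabla F(w),u-w\rangle\ge0$. In both cases $F(w)\le F(u)$, so the pass is an operation of type (b) in Lemma 4.1, with $h=0$.

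Each pass of Step 4 changes $u$ and $\Pi$ by an operation of type (b) as well. This follows from $\tau\le1/n$, Lemma 2.3(ii) and the convexity of $F$.

Apply Lemma 4.1 with $e=0$ to the inertial point $u$ in Step 2 of the last cycle. It gives $n\rho(u)\le2\sqrt2\,\|A\|\sqrt\Delta$, and hence (P2). Lemma 2.3(iii) again gives (P3). ∎

**Theorem 4.4.** *Let Assumption 3.1 hold. Use the cancellation rule or, if $\sigma<2$, the reflection rule, with any cap $N$. Then $\{x_t\}$ and $\{w_t\}$ converge to the same point of $\Omega$.*

*Proof.* Let $a_j$ be the starting point of phase $j$, and let $\Delta_j$ be its number $\Delta$. By (P1), the distances $\|a_j-p\|$ are nonincreasing for each $p\in\Omega$, and
$$\sum_j\Delta_j\le R^2. \tag{4.4}$$
By (P3), $\rho(a_j)\to0$. The bounded sequence $\{a_j\}\subset\mathcal C$ therefore has a cluster point $p\in\Omega$. Monotonicity of $\|a_j-p\|$ gives $a_j\to p$, and (P4) completes the proof. ∎

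We now prove the main result. Write $\varepsilon_t=\min_{0\le s<t}\rho(w_s)$, and recall that every $w_s$ lies in $\mathcal C$.

**Theorem 4.5.** *Let Assumption 3.1 hold. There are constants $c$ and $r_0$, depending only on $\sigma$, such that the following statements hold for all $t\ge1$.*

(i) *If $\sigma<2$ and $r\ge r_0$, the reflection rule with a cap depending only on $r$ and $\sigma$ has order at most $r$, and*
$$\varepsilon_t\le c\|A\|R\,\max\Big\{\frac1t,\ \frac{\beta^{-r/12}}{\sqrt t}\Big\}.$$

(ii) *If $r\ge r_0$, the cancellation rule with a cap depending only on $r$ and $\sigma$ has order at most $r$, and*
$$\varepsilon_t\le c\|A\|R\,\max\Big\{\frac1t,\ \frac1{r\sqrt t}\Big\}.$$

(iii) *With $N=\infty$, both rules give $\varepsilon_t\le c\|A\|R/t$. The order used at iteration $t$ is at most $6\log_\beta(4t+4)+c_0$ for the reflection rule ($\sigma<2$), and at most $60\sqrt{t+1}+2b$ for the cancellation rule.*

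*Proof.* Let $K\ge1$ be the constant of Lemma 4.2 or 4.3. We first show that
$$\varepsilon_t\le\frac{20K\|A\|R}{\sqrt{t\min\{t,N\}}}. \tag{4.5}$$
Let $J$ be the number of phases completed in the first $t$ calls. If $J=0$, then $t\le K$, and (4.5) follows from $\rho(w_0)=\rho(x_0)\le\|A\|R$.

Suppose that $J\ge1$, and put $M=\sum_{j<J}n_j$ and $n^*=n_{J-1}$. Since $n_J\le4n^*$, we have $t\le5KM$.

The terms of $M$ that are smaller than $n^*$ sum to less than $n^*/3$. So the terms equal to $n^*$ sum to at least $3M/4$. Either $n^*=N$, or $n^*$ occurs only once and $n^*\ge3M/4$. In both cases
$$\sum_{j<J}n_j^2\ge\tfrac34Mn^*\ge\tfrac9{16}M\min\{M,N\}.$$
By (P2) and (4.4), $\varepsilon_t^2\sum_{j<J}n_j^2\le9\|A\|^2R^2$. Together with $M\ge t/(5K)$, this proves (4.5).

For (i), let $r\ge c_0$, and take the largest power of four $N$ with $6\log_\beta N+c_0\le r$. Then $N\ge\frac14\beta^{(r-c_0)/6}$.

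For (ii), let $r\ge30+4b$, and take the largest power of four $N$ with $30\sqrt N+2b\le r$. Then $\sqrt N\ge r/120$. In both cases the lemmas bound the order and (4.5) bounds the residual.

For (iii), a phase $j\ge1$ starts after at least $n_{j-1}=n_j/4$ calls. The phase containing iteration $t$ thus has $n_j\le4(t+1)$. The claims follow from Lemmas 4.2 and 4.3 and from (4.5). ∎

The base $\beta$ in part (i) grows as $\sigma$ decreases. If $\sigma$ may depend on the number of iterations, two inertial steps are enough.

**Theorem 4.6.** *Let Assumption 3.1 hold, let $n\ge1$, and let $\sigma\le1/(4n^2)$. There is an adaptive choice of coefficients in Algorithm 3 with $r=2$, not using $\|A\|$, such that $\rho(x_{3n-1})\le4\|A\|R/n$.*

*Proof.* Start with $u=z=x_0$ and $\Pi=0$. In round $i=0,\dots,n-1$, make three calls:

1. Call $G$ at $w=(1-\tau_i)u+\tau_iz$. Form $u^+$ and $z^+$, and update $\Pi$, as in a $\tau_i$-step.
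2. Call $G$ at $u^+$.
3. Call $G$ at $\tilde z=z+(G(u^+)-G(w))/\tau_i$.

Then set $u=G(u^+)$ and $z=G(\tilde z)$.

At the start of each round, $u$ and $z$ are the last two iterates. The three inertial points lie in the affine hulls of $\{u,z\}$, $\{u,z,G(w)\}$ and $\{z,G(w),G(u^+)\}$, respectively. So the order is two.

Let $p=P_\Omega x_0$. We claim that, after $i$ rounds,
$$\big(\|z-p\|^2+\Pi\big)^{1/2}\le R+\frac{iR}{2n},\qquad\|u-p\|\le\frac{3R}2 .$$
This holds for $i=0$. Assume it for some $i<n$. Then $w$ and $u^+$ lie within $3R/2$ of $p$, so $\|D(w)\|$ and $\|D(u^+)\|$ are at most $\sigma R$. Since $u^+-w=\tau_i(z^+-z)$,
$$\|\tilde z-z^+\|=\frac{\|D(u^+)-D(w)\|}{\tau_i}\le(n+1)\sigma R\le\frac R{2n}.$$
Lemmas 2.3(i) and 2.2(ii) now give the claim for $i+1$.

In particular $\sqrt\Pi\le3R/2$. The final $u$ is $x_{3n-1}$, and Lemma 4.1 with $e=\sigma R$ gives $n\rho(u)\le\|A\|(3R+R/2)$. ∎

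The next proposition shows that the order $t^{-1}$ cannot be improved uniformly in the dimension, and that inertia is needed to reach it. Part (i) uses the classical chain construction (see [14]).

**Proposition 4.7.** *Let $t\ge1$ and $0<\sigma<4$. Each of the following holds for some problem satisfying Assumption 3.1 with $\|A\|\le1$ and $R=1$.*

(i) *Every run of Algorithm 3, of any order, has $\varepsilon_t\ge1/(2t)$.*

(ii) *The run without inertia has $\varepsilon_t\ge1/(4\sqrt t)$.*

*Proof.* (i) Take $\mathcal C=\mathbb R^t$, $x_0=0$, $\mathcal Q=\{e_1/(2\sqrt t)\}$ and
$$Ay=\tfrac12(y_1,\ y_2-y_1,\ \dots,\ y_t-y_{t-1}).$$
The only solution is $t^{-1/2}(1,\dots,1)$. By induction, $x_s$ and $w_s$ are supported on the first $s$ coordinates. For $s<t$, the entries of $Aw_s-e_1/(2\sqrt t)$ therefore sum to $-1/(2\sqrt t)$. The Cauchy–Schwarz inequality gives $\rho(w_s)\ge1/(2t)$.

(ii) Let $\alpha=1/(2\sqrt t)$. Take $\mathcal C=\mathbb R\times\{0\}$, $A=(\alpha,\sqrt{1-\alpha^2})$, $\mathcal Q=\{0\}$ and $x_0=(1,0)$. Then $\eta=\sigma/2$ at every iterate. For $s<t$ we get $\rho(w_s)=\alpha(1-\sigma\alpha^2/2)^s\ge\alpha/2$. ∎

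## 5. Applications

### 5.1. General constraints and the multiple-set problem

Let $\mathcal C_1,\dots,\mathcal C_q$ and $\mathcal Q_1,\dots,\mathcal Q_{q'}$ be closed convex sets. The multiple-set problem [7] is to
$$\text{find } x\in\bigcap_i\mathcal C_i \text{ with } Ax\in\bigcap_j\mathcal Q_j. \tag{5.1}$$
For $q=q'=1$ this is (1.1) with an arbitrary closed convex first set. Put
$$\tilde{\mathcal C}=\mathbb R^k,\qquad\tilde Ax=(x,\dots,x,Ax,\dots,Ax),\qquad\tilde{\mathcal Q}=\prod_i\mathcal C_i\times\prod_j\mathcal Q_j .$$
These data have the same solution set as (5.1), and $\|\tilde A\|^2=q+q'\|A\|^2$. One call to $G$ uses each projection once, and one product with each of $A$ and $A^T$. The residual is given by
$$\rho(x)^2=\sum_i\operatorname{dist}(x,\mathcal C_i)^2+\sum_j\operatorname{dist}(Ax,\mathcal Q_j)^2 .$$
Since $\tilde{\mathcal C}$ is affine, we obtain the following.

**Corollary 5.1.** *If (5.1) has a solution, then Theorems 4.4–4.6 hold for the reformulated problem, with this residual and with $(q+q'\|A\|^2)^{1/2}$ in place of $\|A\|$.*

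### 5.2. Error bounds and the LASSO problem

We use the usual restart on halving the residual, as in [10].

**Theorem 5.2.** *Let Assumption 3.1 hold with $\sigma<2$. Suppose that $\operatorname{dist}(x,\Omega)\le\nu\rho(x)$ for all $x\in\mathcal C$, and put $\chi_0=\max\{1,\nu\|A\|\}$. If $r\ge6\log_\beta(4\chi_0)+c_0$, then the restarted reflection rule of order $r$ reaches $\rho(w_t)\le\varepsilon$ within*
$$\big\lceil(40K)^2\chi_0\big\rceil\,\big\lceil\log_2(\rho(x_0)/\varepsilon)\big\rceil$$
*iterations, for every $0<\varepsilon<\rho(x_0)$.*

*Proof.* Use the cap of Theorem 4.5(i), which satisfies $N\ge\chi_0$. Set $\bar\rho=\rho(x_0)$. Whenever $\rho(w_t)\le\bar\rho/2$, set $\bar\rho=\rho(w_t)$ and restart the rule from $x_{t+1}$. A restart does not increase the order.

By Lemma 2.2(ii) and the error bound, each run starts within $\nu\bar\rho$ of $\Omega$. By (4.5), it ends within $\lceil(40K)^2\chi_0\rceil$ calls. Each run at least halves $\bar\rho$. ∎

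**Example 5.3.** Consider the LASSO problem with exact data: find $x$ with $\|x\|_1\le\varrho$ and $Ax=g$, where such an $x$ exists. Apply Section 5.1, using the exact projection onto the $\ell_1$-ball. The set $\tilde{\mathcal Q}$ is a polyhedron, so Hoffman's bound [11] provides a finite $\nu$. Theorem 5.2 therefore applies, with an order that does not depend on the accuracy.

### 5.3. Polyak's gradient method

**Corollary 5.4.** *Let $f:\mathbb R^k\to\mathbb R$ be convex with $L$-Lipschitz gradient. Suppose that its minimum $f^*$ is known and attained, and let $R$ be the distance from $x_0$ to the set of minimizers. For $0<\omega<2$, run Algorithm 3 with*
$$G(w)=w-\omega\,\frac{f(w)-f^*}{\|\nabla f(w)\|^2}\nabla f(w),$$
*where $G(w)=w$ at minimizers. There are constants $c$ and $r_0$, depending only on $\omega$, such that for $r\ge r_0$ the cancellation rule with $\sigma=2\omega$ gives*
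$$\min_{s<t}f(w_s)-f^*\le cLR^2\max\Big\{\frac1{t^2},\ \frac1{r^2t}\Big\}.$$
*If $\omega<1$, the reflection rule gives this bound with $(2/\omega-1)^{r/6}$ in place of $r^2$.*

*Proof.* Put $F=f-f^*$, $\rho=\sqrt{2F}$ and $\eta=\omega F/\|\nabla F\|^2$, and replace $\|A\|$ by $\sqrt L$. The descent lemma gives $\|\nabla F\|\le\sqrt L\rho$ and
$$F(y)\le\tfrac12\big(\rho(x)+\sqrt L\|y-x\|\big)^2 .$$
So the convexity and Lipschitz statements of Lemma 2.1(i)–(ii) hold. By convexity, for every minimizer $p$,
$$\|D(w)\|^2=\omega\eta(w)F(w)\le\omega\langle D(w),p-w\rangle .$$
Hence Lemma 2.2(i) holds with $\sigma=2\omega$, and $D$ vanishes only at minimizers. The proof of Theorem 4.5 uses no other property of $F$ or $G$. ∎

## 6. Conclusion

For consistent problems with an affine first set, multi-step inertia accelerates the self-adaptive CQ method without any change to its step. For $r$ above a threshold depending on $\sigma$, the term of order $\varepsilon^{-2}$ in the iteration bound shrinks exponentially in $r$ when $0<\sigma<2$, and quadratically in $r$ throughout $0<\sigma<4$. This gives a quantitative form of Polyak's suggestion that more past iterates can produce a faster method.

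Two questions remain open. First, we have no matching lower bound in $r$ for adaptive coefficients. We therefore do not know whether a bounded order can be optimal for fixed $\sigma$, or whether the change in our bounds at $\sigma=2$ is intrinsic. Second, we do not know whether the same rates hold when a nonaffine projection $P_{\mathcal C}$ is kept inside (1.2).
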